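# Query Auditing for Protecting the Maximum: Tight Utility Bounds for Random Average Queries under Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online auditors that answer average queries exactly while protecting the maximum of a database in the partial disclosure model. The database holds $n$ independent values with a common log-concave density on a bounded interval. Thong and Buttyán gave a polynomial-time simulatable auditor for this problem, with no guarantee on the number of queries it answers. We give a simulatable auditor that needs fewer samples and stays private for an unlimited number of rounds. For fixed privacy parameters, it answers the first $n-O(D)$ uniformly random queries with probability at least $1-\delta$, where $D$ is an explicit integral depending on the density and on $n$. For privacy parameters $\omega\ge2$ and $\delta<1/2$, no simulatable auditor can improve the order of $D$. For a fixed density that is positive at its upper endpoint, $D=O(1)$, and a deterministic auditor using $O(n^2)$ operations per query already answers $n-O(\log n)$ random queries.

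**Keywords:** Privacy, query auditing, simulatable auditor, partial disclosure, utility, log-concave distribution.

## 1 Introduction

An online auditor either answers a query exactly or denies it. Thong and Buttyán [16] proposed using an auditor to protect an aggregate, namely the maximum of the stored values, from a querier who asks for averages. Their motivation was medical sensor data, where an extreme reading may reveal more than an ordinary one. Their main theorem gives a $(\lambda,\delta,\omega,T)$-private simulatable auditor for independent values with a common log-concave density on a bounded interval. For $\lambda\le1$, it draws at least of the order of $T\omega^3/(\lambda^5\delta)$ posterior samples per query.

That theorem does not say how many queries are answered, and an auditor that denies everything is also private. In this paper we keep its hypotheses and strengthen its conclusion in three ways. The utility statements below concern uniformly random query sets and fixed $\lambda,\delta,\omega$, and hold with probability at least $1-\delta$.

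1. Our main auditor is private against adaptive attackers for any number of rounds. For $\lambda\le 1$ it draws $\tilde O(\min(n,T)\,\omega^2/(\lambda^2\delta))$ samples per query, where $\tilde O$ hides logarithms. If $T\ge n$, it answers the first $n-O(D)$ random queries, with $D$ defined in (1) (Theorem 2).
2. For $\omega\ge2$ and $\delta<1/2$, the order of $D$ is optimal for every such density (Theorem 3 and Corollary 1).
3. There is a private deterministic auditor that uses no sampling and $O(n^2)$ operations per query. For a fixed density that is positive at its upper endpoint, it answers the first $n-O(\log n)$ random queries (Theorem 1).

For uniform or truncated Gaussian data, the main auditor thus releases $n-O(1)$ exact averages, although $n$ linearly independent averages determine the database. The hidden constants are polynomials of high degree in the privacy parameters, so the utility bounds are asymptotic in $n$.

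We first recall the model and review earlier work. We then present the auditors with their analysis, followed by the matching impossibility result.

## 2 The Query Auditing Problem

The data set is $X=(x_1,\dots,x_n)$ with $n\ge2$. Its entries are independent, with a log-concave density $g$ whose support is $[\alpha,\beta]$, and with distribution function $G$. The protected value is $M=\max_i x_i$, whose prior distribution function is $F=G^n$. The minimum is handled by reflection.

A query is a set $Q\subseteq[n]$. Releasing its average is equivalent to releasing its sum. *Random queries* are uniformly random subsets, independent of each other and of $X$. The empty query carries no information. A *history* $H$ is a list of answered queries with their answers. Fix $\lambda>0$, $\omega\ge1$ and $0<\delta<1$. The following notions come from [8, 16].

**Definition 1** *A history $H$ is safe if every interval $I$ with $\Pr\{M\in I\}\ge1/\omega$ satisfies*
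$$\frac1{1+\lambda}\le\frac{\Pr\{M\in I\mid H\}}{\Pr\{M\in I\}}\le1+\lambda .$$
*An auditor is $(\lambda,\delta,\omega,T)$-private if every attacker posing at most $T$ adaptive queries reaches an unsafe history with probability at most $\delta$. We allow $T=\infty$.*

**Definition 2** *An auditor is simulatable if its decisions depend on $X$ only through answers that it has already released.*

Under a simulatable auditor, neither the choice of a query nor the decision on it gives new information about $X$. Given the whole interaction so far, including all coin tosses, $X$ therefore has density proportional to $\prod_j g(x_j)$ on the affine space defined by $H$.

As in [16], we use the polynomial-time sampler of [9] as a subroutine. It draws from this posterior within a prescribed total variation distance. Arithmetic operations and evaluations of $G$ have unit cost, and the number $\kappa$ in (1) is given.

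Put
$$\Delta(H)=\sup_s\big|\Pr\{M\le s\mid H\}-F(s)\big|,\qquad \eta=\frac{\lambda}{2\omega(1+\lambda)} .$$
If $\Delta(H)\le\eta$, the probability of any interval changes by at most $2\eta$, so $H$ is safe.

## 3 Related Works

Kenthapadi, Mishra and Nissim [8] introduced simulatable auditing, and the method of testing a query on data sets drawn from the posterior. Thong and Buttyán [16] adapted that method to the maximum. Theirs is the closest work, and we know of no published improvement of their theorem. Our Algorithm 2 keeps the two-level sampling of these papers.

Nabar et al. [11] studied utility through random queries. They showed that, when individual values are protected from *full* disclosure, the expected time to the first denial of a sum query is linear in $n$. Bell et al. [2] consider an adversary interested in a maximum, for a single release and under a different privacy criterion.

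The asymptotic independence of one sum and the maximum is classical [7]. Lemma 6 below proves approximate independence between the maximum and as many as $n-O(D)$ sums jointly.

Several of our techniques are borrowed. Lemmas 2 and 3 use the Chen–Stein method [6] and the idea of exchangeable pairs [5]. Lemma 6 uses the randomness of the data as noise, as in noiseless privacy [3]. It splits a smooth component off a density, as is done for limit theorems in total variation [1]. The shared budget in Algorithm 3 is analogous to a privacy filter [13].

## 4 Our contributions

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences. We put
$$\gamma=\lceil C_0/(\eta\delta^2)\rceil,$$
where $C_0$ is a sufficiently large absolute constant on which $C$ and $c$ do not depend.

### 4.1 The prior and the distribution of the maximum

For $0<u<1$, let $\bar u=\min(u,1-u)$, $J(u)=g(G^{-1}(u))$ and $h(u)=J(u)/\bar u$. Define
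$$r=\frac1{h(1-1/n)},\qquad D=n\int_0^1\min\{1,r^2h(u)^2\}\,du,\qquad \kappa=\frac{\|g\|_\infty}{J(1-1/n)}=nr\|g\|_\infty. \tag{1}$$
Informally, $r$ is the scale on which $M$ fluctuates, and $D/n$ measures how noticeable it is when one value is shifted by $r$.

**Lemma 1**

1. *For any log-concave density on $\mathbb R$, $J(u)/u$ is non-increasing, $J(u)/(1-u)$ is non-decreasing, and $|J'|\le h$ almost everywhere. Thus $h$ is non-increasing on $(0,\frac12]$ and non-decreasing on $[\frac12,1)$, and $\|g\|_\infty\le h(\frac12)\le1/r$.*
2. *We have $1\le D\le4\kappa$, and $r\le(\beta-\alpha)/\ln(n/2)$ for $n\ge3$. If $g$ is non-increasing on its support, then $D\ge\kappa/2$.*

*Proof.* The function $J$ is concave, because $J'(u)=(\ln g)'(G^{-1}(u))$ (see [4]). Concavity and $J\ge0$ give the monotonicity statements, $-J/(1-u)\le J'\le J/u$, and $J\le2J(\frac12)$. This proves part 1.

Since $rh\ge1$ on $[1-1/n,1)$, we have $D\ge1$. Since $rh(u)\le\kappa/(n\bar u)$, integration gives $D\le4\kappa$. Next,
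$$\beta-\alpha\ge\int_{1/2}^{1-1/n}\frac{du}{J(u)}\ge\int_{1/2}^{1-1/n}\frac{r\,du}{1-u}=r\ln\frac n2 .$$
If $g$ is non-increasing, then $J\ge\|g\|_\infty/2$ on $(0,\frac12]$. Hence $rh(u)\ge1$ for $u\le\kappa/(2n)\le\frac12$. □

So $D=O(n/\log n)$ for every fixed $g$. If $g(\beta-)>0$, then $\kappa$ and $D$ are $O(1)$. If $g(x)\propto(1-x)^a$ on $[0,1]$ with $a\ge0$, then $\kappa=n^{a/(a+1)}$ and $D=\Theta(\kappa)$.

We now reduce the privacy of $M$ to a question about single values near the top. Assume $n\ge2\gamma^2$, and let
$$S=\Big[G^{-1}\big(1-\tfrac{\gamma^2}{n}\big),\;G^{-1}\big(1-\tfrac1{\gamma^2n}\big)\Big],\qquad \nu=n\Pr\{x_1\in S\}=\gamma^2-\gamma^{-2}.$$
By Lemma 1, $1/J(u)\le2nr$ on $[\frac12,1-\frac1n]$ and $1/J(u)\le r/(1-u)$ on $[1-\frac1n,1)$. The length $\ell$ of $S$ therefore satisfies
$$\ell\le2\gamma^2r+r\ln\gamma^2\le3\gamma^2r. \tag{2}$$

Let $s$ range over the points with $F(s)\in\{1/\gamma,\dots,(\gamma-1)/\gamma\}$. They lie inside $S$, since $1/\gamma\le n(1-G(s))\le\ln\gamma$. For each $s$, put $B=S\cap(s,\infty)$ and $\tau=n\Pr\{x_1\in B\}$. Let $N_i$ count the indices $j\ne i$ with $x_j\in B$, and define
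$$f(k)=\int_0^1t^ke^{-\tau t}dt\in[0,1/\tau],\qquad \phi_{s,i}(X)=\Big(1_B(x_i)-\frac\tau\nu1_S(x_i)\Big)f(N_i).$$
Given the other values, $\phi_{s,i}$ has mean zero in $x_i$. Moreover,
$$|\phi_{s,i}|\le\zeta_s(x_i),\quad\text{where}\quad \zeta_s=\frac{1_B}\tau+\frac{1_S}\nu,\quad E\zeta_s(x_i)=\frac2n. \tag{3}$$

**Lemma 2** *If $n\ge2\gamma^2$, there is a function $W(X)\ge0$ with $EW\le7/\gamma$ such that every history satisfies*
$$\Delta(H)\le E[W\mid H]+\sum_s\sum_i\big|E[\phi_{s,i}\mid H]\big| .$$

*Proof.* Let $N$ and $N_S$ count all values in $B$ and in $S$, respectively. Terms with a factor $N$ are read as zero when $N=0$. Integration by parts gives $\tau f(N)-Nf(N-1)=1\{N=0\}-e^{-\tau}$. Also,
$$\sum_i\phi_{s,i}=Nf(N-1)-\frac\tau\nu\big[(N_S-N)f(N)+Nf(N-1)\big].$$
Adding these identities gives
$$1\{N=0\}-e^{-\tau}+\sum_i\phi_{s,i}=\Big(1-\frac{N_S}\nu\Big)\tau f(N)-\frac\tau\nu\int_0^1Nt^{N-1}(1-t)e^{-\tau t}dt .$$
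Since $Nt^{N-1}(1-t)\le1$, we obtain
$$\Big|1\{M\le s\}-e^{-\tau}+\sum_i\phi_{s,i}\Big|\le W_0:=\Big|1-\frac{N_S}\nu\Big|+\frac1\nu+1\{M>\max S\}.$$
Here $EW_0\le\nu^{-1/2}+\nu^{-1}+\gamma^{-2}\le3/\gamma$. Taking prior expectations shows that $|F(s)-e^{-\tau}|\le3/\gamma$. Taking posterior expectations then bounds the error at each point $s$. By monotonicity, the error elsewhere is larger by at most $1/\gamma$. So $W=W_0+4/\gamma$ works. □

### 4.2 A deterministic auditor

Let $\mu=1/(\gamma^4\kappa)$. For a list of queries, let $P$ be the orthogonal projection onto the vectors orthogonal to the all-ones vector and to the indicator vectors of the queries. The list *passes the projection test* if
$$|P_{ij}|<\mu P_{ii}\qquad\text{for all } i\ne j.$$
In that case any one value can be moved, with the answers unchanged, while the other values move much less.

**Algorithm 1: Deterministic auditor**

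> Input: the answered queries and a new query $Q$.
> **if** $1_Q$ is in the span of the answered queries **then** answer;
> **else if** the answered queries together with $Q$ pass the projection test **then** answer;
> **else** deny.

**Lemma 3** *For any simulatable auditor and any attacker, the probability of ever reaching a history $H$ that passes the projection test and has $\Delta(H)>\eta$ is at most $43/(\gamma\eta)$.*

*Proof.* The rows of $P$ sum to zero, so passing implies $(n-1)\mu>1$. We may therefore assume $n>\gamma^4\ge2\gamma^2$.

Let $g_-(y)=\inf_{|y'-y|\le\mu\ell}g(y')$. The superlevel sets of $g$ are intervals, so $\int g_-\ge1-2\mu\ell\|g\|_\infty$. Put
$$e_s(y)=1-\frac{g_-(y)}{g(y)}+1\{y\text{ is within }\mu\ell\text{ of an endpoint of }B\}.$$
Then $Ee_s(x_j)\le6\mu\ell\|g\|_\infty$.

Fix $s$, $i$ and a passing history $H$, with affine space $\mathcal A$ and posterior density $p$. The vector $v$ with entries $v_j=P_{ji}/P_{ii}$ is parallel to $\mathcal A$. It has $v_i=1$ and $|v_j|\le\mu$ for $j\ne i$. The map $\iota(x,z)=(x+zv,-z)$ is an involution of $\mathcal A\times\mathbb R$ that preserves Lebesgue measure and exchanges $x_i$ with $x_i+z$. Define
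$$m(x,z)=\frac n\nu\,p(x)\,g(x_i+z)\,1\{x_i,\,x_i+z\in S,\text{ at least one of them in }B\},$$
and let $a(x,z)=1_B(x_i)f(N_i(x))\in[0,1/\tau]$. Integrating over $z$ gives $\int m\,dz\le\tau\zeta_s(x_i)p(x)$ and
$$E[\phi_{s,i}\mid H]=\iint\big(1_B(x_i)-1_B(x_i+z)\big)f(N_i(x))\,m .$$

The last integral differs from $\iint(a-a\circ\iota)m=\iint a\,(m-m\circ\iota)$ by at most $\tau^{-1}\iint1\{N_i(x+zv)\ne N_i(x)\}\,m$. The functions $m$ and $m\circ\iota$ have the same integral, so
$$\Big|\iint a\,(m-m\circ\iota)\Big|\le\frac1\tau\iint(m-m\circ\iota)_+ .$$
Wherever $m>0$, we have $|z|\le\ell$ and
$$\frac{m\circ\iota}{m}=\prod_{j\ne i}\frac{g(x_j+zv_j)}{g(x_j)}\ge1-\sum_{j\ne i}\Big(1-\frac{g_-(x_j)}{g(x_j)}\Big).$$
Also, $N_i$ can change only if some $x_j$ with $j\ne i$ is within $\mu\ell$ of an endpoint of $B$. Together, these bounds give
$$\big|E[\phi_{s,i}\mid H]\big|\le E\Big[\zeta_s(x_i)\sum_{j\ne i}e_s(x_j)\,\Big|\,H\Big].$$

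By Lemma 2, every passing history satisfies $\Delta(H)\le E[W'\mid H]$, where
$$W'=W+\sum_s\sum_{i\ne j}\zeta_s(x_i)e_s(x_j).$$
By (2) and (3), $EW'\le7/\gamma+36\gamma^3\mu\kappa=43/\gamma$. The function $W'$ does not depend on the queries. Its posterior mean is thus a nonnegative martingale during the interaction, and the maximal inequality proves the claim. □

To analyse random queries we use three published results. Let $Z$ be an $l\times(l+m)$ matrix of independent uniform signs, and let $d_t$ be the distance of row $t$ from the span of the other rows. For all $\epsilon>0$:

- **(R1)** [14, Theorem 1.1] $\Pr\{s_{\min}(Z)\le\epsilon(\sqrt{l+m}-\sqrt{l-1})\}\le(C\epsilon)^{m+1}+e^{-c(l+m)}$.
- **(R2)** [14, Theorem 4.1] If $m+1<c(l+m)$, then $\Pr\{d_t<\epsilon\sqrt{m+1}\}\le(C\epsilon)^{m+1}+e^{-c(l+m)}$.
- **(R3)** If $z$ is a uniform sign vector, $\Sigma\succeq0$ and $y\ge\frac12\operatorname{tr}\Sigma$, then $\Pr\{|z^\top\Sigma z-\operatorname{tr}\Sigma|>y\}\le2e^{-cy/\|\Sigma\|}$. This is the Hanson–Wright inequality [15] combined with $\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma$.

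**Lemma 4** *Let $m\ge2$. There is an event $\mathcal O$ of probability at least $1-Ce^{-cm}$ on which $\Sigma=(ZZ^\top)^{-1}$ exists and $\|\Sigma\|\le K:=C(l+m)/m^2$. Moreover,*
$$E[1_{\mathcal O}\operatorname{tr}\Sigma]\le\frac{Cl}m,\qquad \Pr\Big\{\mathcal O,\ 1+\operatorname{tr}\Sigma<\frac{l+m}{4m}\Big\}\le2le^{-cm}.$$

*Proof.* The first claim is (R1) with a small constant $\epsilon$. On $\mathcal O$ we have $\Sigma_{tt}=d_t^{-2}\le K$. If the condition of (R2) fails, then $K\le C/m$, which gives the expectation bound. Otherwise,
$$E\min(d_t^{-2},K)\le\int_0^\infty\min\Big\{1,\Big(\frac{C}{my}\Big)^{(m+1)/2}\Big\}dy+Ke^{-c(l+m)}\le\frac Cm .$$
When the other rows are linearly independent, $d_t^2$ is the quadratic form of a projection of rank $m+1$, evaluated at row $t$. By (R3) it exceeds $4m$ with probability at most $2e^{-cm}$. A union bound over $t$ gives the last claim. □

For $k$ random queries, let $A$ be the $(k+1)\times n$ matrix with rows $\mathbf 1$ and $2\cdot1_{Q_t}-\mathbf 1$, and denote its columns by $a_i$. Then $P$ is the projection onto $\ker A$, and $AX$ determines all the answers. Multiplying the columns by independent random signs makes all entries independent. It changes neither the numbers $|P_{ij}|$ nor the matrix $A_RA_R^\top$, for any set $R$ of columns.

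**Lemma 5** *If $1\le k\le n-5$, a list of $k$ random queries fails the projection test with probability at most $Cn^3e^{-c\mu^2(n-k)}$.*

*Proof.* We may take the entries of $A$ to be independent. Fix $i\ne j$, and let $Z$ consist of the other columns, so that $m=n-k-3$. Work on the event that $\mathcal O$ holds and $1+\operatorname{tr}\Sigma\ge(l+m)/(4m)$. There $(1+\operatorname{tr}\Sigma)/\|\Sigma\|\ge cm$.

By the Woodbury identity, the $\{i,j\}$ block of $P$ is $(I+[a_i\ a_j]^\top\Sigma[a_i\ a_j])^{-1}$. Hence
$$\frac{|P_{ij}|}{P_{ii}}=\frac{|a_i^\top\Sigma a_j|}{1+y},\qquad y=a_j^\top\Sigma a_j .$$
By (R3), $1+y\ge(1+\operatorname{tr}\Sigma)/2$ except with probability $2e^{-cm}$. Since $\|\Sigma a_j\|^2\le\|\Sigma\|y$, Hoeffding's inequality in $a_i$ then bounds the probability that the ratio reaches $\mu$ by
$$2\exp\big(-\mu^2(1+y)/(2\|\Sigma\|)\big)\le2e^{-c\mu^2m}.$$
Add the failure probabilities from Lemma 4 and sum over $i,j$. □

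**Theorem 1** *Algorithm 1 is simulatable and $(\lambda,\delta,\omega,\infty)$-private, and uses $O(n^2)$ operations per query. With probability at least $1-\delta$, it answers all of the first $k$ random queries whenever $k\le n-C\gamma^8\kappa^2\ln(n/\delta)$.*

*Proof.* The decisions depend only on the queries. Denials and queries in the span leave the posterior unchanged, so Lemma 3 gives privacy. The span and $P$ are maintained by rank-one updates of projections. The last claim follows by applying Lemma 5 to each prefix of the queries. □

The algorithm uses the prior only through $\kappa$, and any upper bound on $\kappa$ can be used instead. It also answers every adaptive sequence of unions of blocks, for a partition of $[n]$ into blocks of size at least $b>1+1/\mu$, such as long time windows. Indeed, $I-P$ is then dominated by the block-averaging projection, so its entries are at most $1/b$ in absolute value.

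### 4.3 A simulatable auditor with optimal utility

The utility bound of Theorem 1 loses a logarithm, and it is empty when $\kappa$ is large. We now show that random queries remain safe for longer, for every prior. Let $H_k$ be the history in which $k$ random queries have all been answered.

**Lemma 6** *If $1\le k\le n^2/(n+\gamma^8D)$, then $E\Delta(H_k)\le C/\gamma$.*

*Proof.* Let $d=n-k$. The assumption says that
$$\frac{kD}{nd}\le\gamma^{-8}. \tag{4}$$
Since $D\ge1$ and $n\le2kd$, this implies $d\ge\gamma^4/\sqrt2\ge16\gamma^2$. Put $b=d/(16n)$.

*A smooth component of the prior.* We claim that $rh\le32$ on $[b,1-b]$. If $k\le n/2$, then $b\ge1/32$, and $rh\le r\|g\|_\infty/b\le32$. If $k>n/2$, then (4) gives $D<bn$. In this case $rh<1$ on $[b,1-b]$, since otherwise monotonicity would give $rh\ge1$ on an interval of length $b$. It follows that
$$\int_b^{1-b}h^2\le\frac{CD}{nr^2}.$$

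Let $\psi(u)=\min\{1,(\bar u/b-1)_+\}$, and let $g_1$ be the density proportional to $g\,\psi(G)^2$. Its normalizing constant is $\int\psi^2\ge1-4b\ge3/4$. The function $\sqrt{g_1}$ is Lipschitz with compact support. Using $|J'|\le h$ and $|\psi'|J\le2h$, we get
$$\big\|(\sqrt{g_1})'\big\|_2^2=\frac{\int(\psi J'/2+\psi'J)^2\,du}{\int\psi^2\,du}\le\frac{CD}{nr^2}. \tag{5}$$

*Hiding one value.* Fix $s$ and $i$. Put each $j\ne i$ into a set $R$ independently, with probability $\psi(G(x_j))^2$. Condition on
$$\mathcal E=\big(A,\ R,\ (x_j)_{j\notin R\cup\{i\}}\big).$$
The values indexed by $R$ are now independent with density $g_1$, and $x_i$ is independent of them with density $g$. No value indexed by $R$ lies in $S$, because $\gamma^2/n\le b$. Thus $\mathcal E$ determines $N_i$, and $\phi_{s,i}$ becomes a function $\phi(x_i)$ with mean zero, supported on $S$.

The expected number of indices $j\ne i$ outside $R$ is at most $4bn=d/4$. By the Chernoff bound, $|R|-(k+1)\ge d/3$ except with probability $e^{-cd}$. The set $R$ is independent of $A$, so Lemma 4 applies to $A_R$. Let $\mathcal O'$ be the event that this bound on $|R|$ and $\mathcal O$ both hold. Then $\Pr\{\mathcal O'\}\ge1-Ce^{-cd}$.

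On $\mathcal O'$, put $z=A_R^\top(A_RA_R^\top)^{-1}a_i$, so that $A_Rz=a_i$. Since $a_i$ is independent of $(R,A_R)$ and $Ea_ia_i^\top=I$,
$$E[1_{\mathcal O'}\|z\|^2]=E[1_{\mathcal O'}\operatorname{tr}(A_RA_R^\top)^{-1}]\le Ck/d. \tag{6}$$

Let $\mathcal L_y$ be the law of $AX$ given $\mathcal E$ and $x_i=y$. Shifting $x_i$ by $t$ has the same effect on $AX$ as shifting the values in $R$ by $tz$. For densities $p,p'$ we have $\|p-p'\|_1\le2\|\sqrt p-\sqrt{p'}\|_2$, and the square of the latter norm is subadditive over products. Hence, on $\mathcal O'$ and for $y,y_0\in S$,
$$\|\mathcal L_y-\mathcal L_{y_0}\|_1\le\epsilon:=2\ell\,\|z\|\,\big\|(\sqrt{g_1})'\big\|_2 .$$
Off $\mathcal O'$ the same bound holds with $\epsilon=2$. By (2), (4), (5) and (6),
$$E\epsilon\le Ce^{-cd}+C\gamma^2\sqrt{kD/(nd)}\le C/\gamma^2 .$$

Since $\phi$ has mean zero, (3) gives
$$E\Big[\big|E[\phi_{s,i}\mid AX,\mathcal E]\big|\ \Big|\ \mathcal E\Big]=\Big\|\int_S\phi(y)(\mathcal L_y-\mathcal L_{y_0})g(y)\,dy\Big\|_1\le\frac{2\epsilon}n .$$
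The pair $(AX,\mathcal E)$ determines $H_k$. By Jensen's inequality, $E|E[\phi_{s,i}\mid H_k]|\le C/(n\gamma^2)$. Sum over $s$ and $i$, and apply Lemma 2. □

Lemma 6 controls the total risk of a sequence of queries. To exploit it, we let all rounds share one budget. For a history $H$ and a query $Q$, let $p(y)$ be the probability, given $H$, that answering $Q$ produces a history with $\Delta>y$. Put $T'=\min(n,T)$ and $\varepsilon=\delta/(36T')$.

**Algorithm 2: Risk estimate in round $t$**

> Let $N_1=\lceil4\varepsilon^{-1}\ln(16t^2/\delta)\rceil$ and $N_2=\lceil8\eta^{-2}\ln(4/\varepsilon)\rceil$. Use sampling error $\varepsilon/(2N_2+2)$.
> **repeat** $N_1$ times:
> - Sample $X'$ given $H$. Let $H'$ be $H$ extended by $Q$ and its answer on $X'$.
> - Sample $N_2$ data sets given $H'$. Let $\hat F$ be the empirical distribution function of their maxima.
> - Flag this trial if $\sup|\hat F-F|>3\eta/4$.
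>
> **return** $\rho=2\hat p+3\varepsilon$, where $\hat p$ is the fraction of flagged trials.

**Algorithm 3: Simulatable auditor**

> Start with a budget of $\delta/2$. On each query $Q$:
> **if** the tests of Algorithm 1 accept $Q$ **then** answer;
> **else** compute $\rho$ by Algorithm 2. If $\rho$ is at most the remaining budget, subtract it and answer. Otherwise deny.

**Lemma 7** *In round $t$, with probability at least $1-\delta/(8t^2)$,*
$$p(\eta)\le\rho\le4p(\eta/2)+\delta/(4T').$$

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality [10] says that the empirical distribution function of $N_2$ independent samples has uniform error above $y$ with probability at most $2e^{-2N_2y^2}$. For $y=\eta/4$ this is at most $\varepsilon/2$. The sampling errors in one trial add at most $\varepsilon/2$. So the probability $p'$ of a flag satisfies $p(\eta)-\varepsilon\le p'\le p(\eta/2)+\varepsilon$.

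By the Chernoff bound, $p'/2-\varepsilon\le\hat p\le2p'+\varepsilon$ except with probability $2e^{-N_1\varepsilon/4}\le\delta/(8t^2)$. These inequalities give $p(\eta)\le\rho\le4p(\eta/2)+9\varepsilon$. □

**Theorem 2** *For every log-concave density on $[\alpha,\beta]$, Algorithm 3 has the following properties.*

1. *It is simulatable and $(\lambda,\delta,\omega,\infty)$-private.*
2. *Round $t$ takes $O(n^2)$ operations and at most one run of Algorithm 2, which draws $O\big(\frac{T'}{\delta\eta^2}\ln\frac{2T'}\delta\ln\frac{2t}\delta\big)$ samples.*
3. *With probability at least $1-\delta$, it answers all of the first $k$ random queries whenever $k\le T$ and*
$$k\le\frac{n^2}{n+\gamma^8D}.$$
*The right-hand side is at least $\max\{n-\gamma^8D,\ n/(1+\gamma^8)\}$.*

*Proof.* Simulatability and part 2 follow from the description of the algorithm.

For privacy, we bound the probability that $\Delta$ ever exceeds $\eta$. It changes only when a query outside the span is answered. By Lemma 3, answers allowed by the projection test contribute at most $43/(\gamma\eta)\le\delta/4$. The probability that some estimate violates Lemma 7 is at most $\sum_t\delta/(8t^2)\le\delta/4$.

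It remains to consider the events $E_t$ that round $t$ is answered from the budget and $p_t(\eta)\le\rho_t$. Each is determined before its answer is released. Therefore
$$\sum_t\Pr\{E_t,\ \Delta>\eta\text{ after round }t\}=E\sum_t1_{E_t}p_t(\eta)\le E\sum_t1_{E_t}\rho_t\le\delta/2 .$$
This proves part 1.

For part 3, consider the process that answers all $k$ random queries and computes $\rho_t$ for each. Algorithm 3 can be coupled to agree with it until the first denial. No denial occurs if $\sum_{t\le k}\rho_t\le\delta/2$.

The sequence $\Delta(H_t)$ is a supremum of absolute values of martingales, so it is a submartingale. Let $t^*$ be the first time that it exceeds $\eta/2$. Doob's inequality and Lemma 6 give
$$E\sum_{t\le\min(t^*,k)}p_t(\eta/2)=\Pr\{t^*\le k\}\le\frac{C}{\gamma\eta}\le\frac{C\delta^2}{C_0}.$$
For large $C_0$, Markov's inequality shows that, with probability at least $1-\delta/2$, both $t^*>k$ and $\sum_{t\le k}p_t(\eta/2)\le\delta/16$. All estimates satisfy Lemma 7 with probability at least $1-\delta/4$. When these events hold, $\sum_{t\le k}\rho_t\le\delta/4+k\delta/(4T')\le\delta/2$. □

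### 4.4 A matching limit for all simulatable auditors

We now show that a history leaving many fewer than $D$ dimensions undetermined is unlikely to be safe. Let $s_0=G^{-1}(2^{-1/n})$ be the prior median of $M$.

We first treat *smoothed* densities, meaning convolutions of a compactly supported log-concave density with a Gaussian. For these, $U=-\ln g$ is smooth and convex, $U'$ grows linearly, and $J\to0$ and $h\to\infty$ at both ends of $(0,1)$.

**Lemma 8** *Let $x$ have a smoothed density $g$. Let $\xi$ be independent of $x$, with log-concave density $f$. Put $w=1/\|f\|_\infty$ and $\theta=\min(1,w/r)$. Then*

1. $E\operatorname{Var}(1\{x>s_0\}\mid x+\xi)\le8\theta/n$;
2. $E\operatorname{Cov}(x,U'(x)\mid x+\xi)\ge c\,\theta^2D/n$.

*Proof.* 1. We have $1/(2n)\le1-G(s_0)\le1/n$, which settles the case $w>r/8$. Suppose $w\le r/8$, and translate $\xi$ to have median zero. Lemma 1, applied to $f$, shows that both tails have hazard rate at least $1/w$. Hence $\Pr\{|\xi|>t\}\le e^{-t/w}$.

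Lemma 1 also gives $g\le2/(nr)$ on $[s_0,\infty)$. The non-decreasing function $g/(1-G)$ is thus at most $4/r$ on $(-\infty,s_0]$. These two bounds imply $|G(s_0)-G(s_0-z)|\le(e^{4|z|/r}-1)/n$ for all $z$. The expected conditional variance is at most the mean squared error of the predictor $1\{x+\xi>s_0\}$, which is
$$E|G(s_0)-G(s_0-\xi)|\le\frac1n\cdot\frac{4w/r}{1-4w/r}\le\frac{8\theta}n .$$

2\. Put $\sigma=\theta r/3\le w/3$. We first replace the noise by rounding to a grid of mesh $\sigma$. For a nonnegative function $p$, let
$$\mathcal C(p)=\frac1{2\int p}\iint(y-y')(U'(y)-U'(y'))\,p(y)p(y')\,dy\,dy',$$
with $\mathcal C(0)=0$. This is the mass of $p$ times the covariance under its normalization, and the integrand is nonnegative. The quantity to be bounded is $\int\mathcal C(g(\cdot)f(z-\cdot))\,dz$.

The conditional means of $x$ and of $U'(x)$ are both non-decreasing along the grid cells $I$. So the law of total covariance gives $\mathcal C(p)\ge\sum_I\mathcal C(p1_I)$. If $f_-(z)$ and $f_+(z)$ are the infimum and supremum of $f$ on $z-I$, then
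$$\mathcal C\big(g(\cdot)f(z-\cdot)1_I\big)\ge\frac{f_-(z)^2}{f_+(z)}\,\mathcal C(g1_I).$$
The superlevel sets of $f$ are intervals, so $\int f_-\ge1-\sigma/w\ge2/3$ and $\int f_+\le1+\sigma/w\le4/3$. By Cauchy–Schwarz, $\int f_-^2/f_+\ge1/3$.

Now shift the grid uniformly at random, and let $I$ be the cell containing $x$. Since $U'=-J'(G)$, we obtain
$$E\operatorname{Cov}(x,U'(x)\mid x+\xi)\ge\frac13E\operatorname{Cov}(x,U'(x)\mid I)=\frac13\int_0^1\Gamma(u)(-J''(u))\,du, \tag{7}$$
where $\Gamma(u)=E\operatorname{Cov}(x,1\{G(x)>u\}\mid I)\ge0$.

The function $\Gamma$ is concave. To see this, write $\Gamma(u)=\int_u^1b(G^{-1}(v))\,dv$, where $b(y)=E[x-E(x\mid I)\mid x=y]$. Given $x=y$, the cell is $y+I_0$, and the law of $I_0$ does not depend on $y$. By log-concavity, $g(y'+z)/g(y+z)$ is non-increasing in $z$ for $y'>y$. So the mean of the density proportional to $g(y+\cdot)$ on $I_0$ is non-increasing in $y$. Thus $b$ is non-decreasing, as required.

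The set $\{u:3\sigma h(u)\le1\}$ is an interval $[u_0,u_1]$ containing $\frac12$. Fix $u$ in it. Lemma 1 gives $J(v)/J(u)\in[\frac12,\frac32]$ for $|v-u|\le\bar u/2$. Hence $g/J(u)\in[\frac12,\frac32]$ within distance $1/(3h(u))\ge\sigma$ of $G^{-1}(u)$. If this point splits its cell into lengths $a$ and $\sigma-a$, the cell contributes at least
$$\frac{J(u)^2/4}{3\sigma J(u)/2}\cdot\frac{a(\sigma-a)\sigma}2$$
to the expected covariance. Averaging over $a$ gives $\Gamma(u)\ge\sigma^2J(u)/72$.

Let $\Psi(u)=\min\{3\sigma J(u),\bar u\}$. We have shown that $\Gamma\ge c\sigma\Psi$ on $[u_0,u_1]$. On each remaining interval, $\Psi$ is linear and vanishes at the outer endpoint. Concavity therefore extends the inequality to $(0,1)$. Finally,
$$3\sigma\int\Psi(-J'')=3\sigma\int\Psi'J'=\int(\Psi')^2\ge\frac14\int\frac{\Psi^2}{\bar u^2}=\frac14\int\min\{1,\theta^2r^2h^2\}\ge\frac{\theta^2D}{4n}.$$
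The first equality has no boundary terms, because $|\Psi J'|\le J\to0$. The second uses $3\sigma J(u_0)=u_0$ and $3\sigma J(u_1)=1-u_1$. The next step is Hardy's inequality on each half of $(0,1)$. Together with (7), this proves part 2. □

**Theorem 3** *Let $g$ be log-concave on $[\alpha,\beta]$ and let $\omega\ge2$. Fix a list of at most $T$ queries whose indicator vectors have rank $n-d$. Any $(\lambda,\delta,\omega,T)$-private simulatable auditor answers the entire list with probability at most*
$$\delta+C(1+\lambda)\sqrt{d/D}.$$

*Proof.* Let $Y=\sum_i a_ix_i$ be the vector of query sums, where $a_i$ now denotes a column of the $0/1$ query matrix. We show that
$$E\operatorname{Var}(1\{M>s_0\}\mid Y)\le C\sqrt{d/D}. \tag{8}$$

Suppose first that $g$ is smoothed. Put
$$V_i=E\operatorname{Var}(1\{x_i>s_0\}\mid Y),\qquad \chi_i=E\operatorname{Cov}(x_i,U'(x_i)\mid Y).$$
Let $X'$ be a conditionally independent copy of $X$ given $Y$, with maximum $M'$. The left side of (8) equals
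$$\Pr\{M'\le s_0<M\}\le\sum_i\Pr\{x_i'\le s_0<x_i\}=\sum_iV_i .$$
The posterior lives on a $d$-dimensional affine space, on which the vector field $X-E[X\mid Y]$ has divergence $d$. Integration by parts against $e^{-\sum_iU(x_i)}$ gives
$$\sum_i\chi_i=d .$$

We claim that $V_i\le C\sqrt{\chi_i/(nD)}$. If $a_i=0$, then $\chi_i=1$ and $V_i\le1/n$, and the claim follows from $D\le n$.

Otherwise, split $Y$ into its components along and orthogonal to $a_i$. Observing $Y$ is equivalent to observing a pair $(x_i+\xi,Y^\perp)$, where $(\xi,Y^\perp)$ is a linear function of the other values. Linear images of log-concave laws are log-concave [12]. Given $Y^\perp$, the variable $\xi$ is therefore constant or has a log-concave density. Apply Lemma 8 conditionally on $Y^\perp$, with $\theta=0$ in the constant case. This gives $V_i\le8E\theta/n$ and $\chi_i\ge cDE\theta^2/n$, which proves the claim. Cauchy–Schwarz now yields (8).

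For general $g$, add independent $N(0,\epsilon^2)$ noise to each value, and let $M_\epsilon,Y_\epsilon,s_\epsilon,D_\epsilon$ be the resulting quantities. As $\epsilon\to0$, the densities converge locally uniformly on $(\alpha,\beta)$ and the quantiles converge. Hence $D_\epsilon\to D$ by bounded convergence, and $1\{M_\epsilon>s_\epsilon\}\to1\{M>s_0\}$ in $L^2$. The predictor $\Pr\{M_\epsilon>s_\epsilon\mid Y_\epsilon\}$ uses only $Y$ and independent noise. Its mean squared error for $1\{M>s_0\}$ is thus an upper bound on the left side of (8). Letting $\epsilon\to0$ proves (8).

Both sides of $s_0$ have prior probability $1/2\ge1/\omega$. If the complete history is safe, each has posterior probability at least $1/(2(1+\lambda))$, so the conditional variance in (8) is at least $1/(4(1+\lambda))$. By Markov's inequality this has probability at most $C(1+\lambda)\sqrt{d/D}$. The auditor releases an unsafe complete history with probability at most $\delta$. □

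**Corollary 1** *Fix $\lambda>0$, $\omega\ge2$ and $0<\delta<1/2$, and let $T\ge n$. Let $k^*$ be the largest $k\le n$ such that some $(\lambda,\delta,\omega,T)$-private simulatable auditor answers all of the first $k$ random queries with probability at least $1-\delta$. Then*
$$n+1-k^*=\Theta(D),$$
*uniformly over $n$ and over log-concave densities on bounded intervals. Algorithm 3 attains this order.*

*Proof.* Theorem 2 gives $n+1-k^*\le\gamma^8D+2$.

A subspace of dimension $j$ contains at most $2^j$ binary vectors. So query $t$ lies in the span of its predecessors with probability at most $2^{t-1-n}$. For the first $k^*$ queries it follows that $Ed\le n+1-k^*$. Averaging Theorem 3 over the queries gives $1-2\delta\le C(1+\lambda)\sqrt{(n+1-k^*)/D}$. □

## 5 Conclusion

For fixed privacy parameters with $\omega\ge2$ and $\delta<1/2$, we determined how far short of $n$ random average queries a simulatable auditor must stop in order to protect the maximum. The shortfall is of order $D$ for every log-concave prior on a bounded interval, and a polynomial-time auditor attains it. For a fixed density that is positive at its upper endpoint, a deterministic test comes within $O(\log n)$ queries of this optimum.

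We have not determined the best dependence on $\lambda$, $\omega$ and $\delta$, and the factor $\gamma^8$ is too large for direct practical use. It also remains open whether the optimal order can be reached for all these priors without sampling.
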